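# Two Tests Suffice for Self-Selection: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit classification with optional, costly tests, in which a principal must separate "good" agents from "bad" ones. Zhang, Cheng, and Conitzer (2021) proved that a principal who sets the cost of a test can classify perfectly with at most two tests per agent, and that their policy stochastically dominates every other policy that classifies perfectly. We give a short, self-contained proof of this theorem in full. The original proof characterizes agents' best responses to an arbitrary policy and then couples two sequences of outcomes. We show that the characterization can be skipped, and we replace the coupling with a term-by-term comparison of two finite sums.

## 1 Introduction

Many exams can be retaken for a fee. A candidate who knows his own ability can estimate how much he will spend before he passes, and stay home if that amount is too large. An examiner can therefore design the exam so that only strong candidates show up.

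Zhang, Cheng, and Conitzer (2021), henceforth ZCC, determined how efficient such a design can be. Their main theorem (Theorem 2 of their paper) concerns a policy that accepts an agent after one test if the outcome lies in a suitable set, and after two tests in any case. With the right fee, this policy makes no errors. Moreover, no other error-free policy gives a good agent a better chance of being accepted by any given deadline.

The policy is simple, but its competitors may depend on arbitrarily many outcomes, and the original proof handles them with a fair amount of machinery. One may therefore ask:

*Does the optimality of the two-test policy follow directly from the definitions?*

**Our results.** We show that it does. The original proof has two substantial steps, and we remove both.

The first step characterizes best responses to an arbitrary policy (ZCC's Lemma 1, on which their Lemmas 2 and 3 rest). It uses an enlarged Markov decision process, a restarting strategy, a coupling, and backward induction. The theorem does not need it. For the two-test policy, the agent's problem is solved by inspection. For a competing policy, it is enough to check one deviation, in which a bad agent imitates a good one.

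The second step builds a maximal coupling of good and bad outcomes, and analyzes cases at the first time the two sequences separate. Instead, we write the probability of still being rejected after $t$ tests as a sum of products, and compare the products factor by factor.

**Related work.** The model, the policy, and the theorem are due to ZCC, whose proof is the only earlier one we know of. We keep three of its ideas: reducing dominance to the first test, comparing with sets that omit a single outcome, and reaching a contradiction by showing that bad agents would be accepted at least as fast as good ones. In particular, the statement of our Lemma 1 is implicit in their argument, and our contribution is the shorter derivation. Computing an expected stopping time by summing over unfinished sequences is standard in source coding, where it is known as the path length lemma (see, e.g., Böcherer and Amjad 2013).

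Self-selection has a long history in economics (Spence 1973; Guasch and Weiss 1981). More recent work studies score reporting with retakes (Kannan et al. 2021), hypothesis tests that agents may opt out of (Bates et al. 2022), and learning from a self-selected pool of applicants (Horowitz et al. 2024). Those papers consider different models. Our proofs invoke no outside results.

## 2 Preliminaries

We recall ZCC's model, in the version where the principal chooses the cost.

**Agents and outcomes.** The outcome space is $O=\{1,\dots,k\}$. Each agent knows his own distribution $D$ over $O$, and his tests produce independent draws from $D$. Good agents have $D=G$ and bad agents have $D=B$, where $G\neq B$.

**Policies.** A policy $\mathcal P$ is a family of multisets of outcomes. It *accepts* a multiset $S$ if $S$ contains a member of $\mathcal P$, counting multiplicity, and *rejects* $S$ otherwise. Policies are thus *monotone*: every sub-multiset of a rejected multiset is rejected. For independent draws $o_1,o_2,\dots$ from $D$, write
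$$T(\mathcal P,D)=\min\{t\ge 0\mid \mathcal P\text{ accepts }\{o_1,\dots,o_t\}\},$$
where $\min\emptyset=\infty$.

**How agents respond.** The principal announces a policy and a cost $c\in[0,1]$. An agent starts with no outcomes. At each step he either pays $c$ for one more outcome, or leaves. On leaving, he receives $1$ if his outcomes are accepted and $0$ otherwise. He maximizes expected reward minus expected cost, and leaves whenever he is indifferent. We say he *persists* if he tests until his outcomes are accepted and then leaves.

**The principal's objective.** The principal wants only good agents to participate.

**Definition 1** (Perfect Accuracy and Implementability). A pair $(\mathcal P,c)$ is *perfectly accurate* if the optimal strategy of good agents is to persist, and that of bad agents is to leave at once, rejected. A policy $\mathcal P$ is *perfectly implementable* if $(\mathcal P,c)$ is perfectly accurate for some $c$.

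## 3 A Necessary Condition for Self-Selection

We need only one fact about general policies.

**Lemma 1.** *Every perfectly implementable policy rejects $\{o\}$ for some outcome $o$ with $G(o)<B(o)$.*

All proofs appear in Appendix A. The idea here is as follows. If each such outcome sufficed for acceptance, a rejected sequence could contain none of them. Every rejected sequence would then be at least as likely under $G$ as under $B$, so persisting would pay a bad agent at least as much as a good one.

## 4 The Two-Test Policy

### 4.1 Two Tests Are Stochastically Optimal

We can now state ZCC's theorem. The maximum below is over a nonempty family because $G\ne B$.

**Theorem 1** (Zhang, Cheng, and Conitzer 2021, Theorem 2). *Let $P$ be any set maximizing $G(S)$ over all $S\subseteq O$ with $G(S)>B(S)$, and let*
$$\mathcal P=\{\{o\}\mid o\in P\}\cup\{\{o_1,o_2\}\mid o_1,o_2\in O\}.$$
*Then $\mathcal P$ is perfectly implementable. Moreover, for every perfectly implementable policy $\mathcal P'$ and every positive integer $t$,*
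$$\Pr[T(\mathcal P,G)\le t]\ \ge\ \Pr[T(\mathcal P',G)\le t].$$

Since $\mathcal P$ always accepts by the second test, a competitor could do better only on the first. By Lemma 1, the competitor must at that point turn down an outcome that is more likely under $B$. The remaining outcomes form one of the sets over which $P$ was chosen.

### 4.2 One Rejected Outcome Suffices

The same reasoning solves the maximization that defines $P$.

**Corollary 1.** *Let $o^\ast$ minimize $G(o)$ over all outcomes with $G(o)<B(o)$. Then one may take $P=O\setminus\{o^\ast\}$ in Theorem 1, and the minimum of $\mathbb E[T(\mathcal P',G)]$ over perfectly implementable policies $\mathcal P'$ is $1+G(o^\ast)$.*

That is, the principal can ask for a retake after the single outcome $o^\ast$ and accept everything else immediately.

## 5 Conclusion and Future Research

The optimality of the two-test policy comes down to monotonicity of policies and independence of tests. ZCC also study externally fixed costs, where the policy they construct is not guaranteed to be stochastically dominant. It would be interesting to know whether summing over rejected sequences can identify the policy with the smallest expected number of tests in that setting.

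## Ethics Statement

This note reproves a known theorem and proposes no new screening procedure. The theorem assumes that agents know their own types and share the same costs and values. Where ability to pay varies, a fee may also exclude qualified people.

## References

Bates, S.; Jordan, M. I.; Sklar, M.; and Soloff, J. A. 2022. Principal-Agent Hypothesis Testing. *arXiv preprint arXiv:2205.06812*.

Böcherer, G.; and Amjad, R. A. 2013. Informational Divergence and Entropy Rate on Rooted Trees with Probabilities. *arXiv preprint arXiv:1310.2882*.

Guasch, J. L.; and Weiss, A. 1981. Self-selection in the labor market. *The American Economic Review* 71(3): 275–284.

Horowitz, G.; Sommer, Y.; Koren, M.; and Rosenfeld, N. 2024. Classification Under Strategic Self-Selection. In *International Conference on Machine Learning*.

Kannan, S.; Niu, M.; Roth, A.; and Vohra, R. 2021. Best vs. All: Equity and Accuracy of Standardized Test Score Reporting. *arXiv preprint arXiv:2102.07809*.

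Spence, M. 1973. Job market signaling. *The Quarterly Journal of Economics* 87(3): 355–374.

Zhang, H.; Cheng, Y.; and Conitzer, V. 2021. Classification with Few Tests through Self-Selection. *Proceedings of the AAAI Conference on Artificial Intelligence* 35(6). doi:10.1609/aaai.v35i6.16727.

## A Omitted Proofs

*Proof of Lemma 1.* Let $(\mathcal P',c)$ be perfectly accurate, and suppose for contradiction that $B(o)\le G(o)$ whenever $\mathcal P'$ rejects $\{o\}$. By monotonicity, for each $t\ge0$,
$$r_t(D):=\Pr[T(\mathcal P',D)>t]=\sum_{\substack{(o_1,\dots,o_t)\in O^t\\ \mathcal P'\text{ rejects }\{o_1,\dots,o_t\}}}D(o_1)\cdots D(o_t),$$
and every $o_i$ occurring in this sum is also rejected on its own. Comparing term by term gives $r_t(B)\le r_t(G)$.

An agent who persists pays for test number $t+1$ with probability $r_t(D)$, and is never accepted with probability $\lim_t r_t(D)$. His expected utility (possibly $-\infty$) is therefore
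$$u(D)=1-\lim_{t\to\infty}r_t(D)-\sum_{t\ge0}c\,r_t(D).$$
Hence $u(B)\ge u(G)$. But leaving at once is worth $0$ and wins ties, so perfect accuracy requires $u(G)>0\ge u(B)$, a contradiction. $\square$

*Proof of Theorem 1.* We begin with implementability. The variable $T(\mathcal P,D)$ equals $1$ with probability $D(P)$ and $2$ otherwise. Since $G(P)>B(P)$, we can choose $c$ with
$$2-G(P)<1/c<2-B(P),$$
and any such $c$ lies in $(0,1)$. An agent whose outcomes are accepted leaves, since further tests only add cost. An agent holding one rejected outcome tests again, since doing so is worth $1-c>0$. Taking the first test is therefore worth $1-c\,(2-D(P))$. This is positive for $D=G$ and negative for $D=B$, so $(\mathcal P,c)$ is perfectly accurate.

Now let $\mathcal P'$ be perfectly implementable. For $t\ge2$ we have $\Pr[T(\mathcal P,G)\le t]=1$, so only $t=1$ remains. By Lemma 1, $\mathcal P'$ rejects some $\{o\}$ with $G(o)<B(o)$. Then
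$$\Pr[T(\mathcal P',G)\le1]\ \le\ G(O\setminus\{o\})\ \le\ G(P)\ =\ \Pr[T(\mathcal P,G)\le1].$$
The first inequality holds because a first outcome of $o$ forces $T(\mathcal P',G)>1$. The second holds by the choice of $P$, because $G(O\setminus\{o\})>B(O\setminus\{o\})$. $\square$

*Proof of Corollary 1.* If $G(S)>B(S)$, then $G(O\setminus S)<B(O\setminus S)$, so some $o\notin S$ has $G(o)<B(o)$. Thus $G(S)\le 1-G(o)\le 1-G(o^\ast)$. The set $P=O\setminus\{o^\ast\}$ attains this bound and satisfies $G(P)>B(P)$. For this choice, $\mathbb E[T(\mathcal P,G)]=2-G(P)=1+G(o^\ast)$, which is the minimum by Theorem 1. $\square$
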